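# A Superpolynomial Lower Bound for Dynamic Generation of Quadratic Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Dynamic inequality generation strengthens a low-degree relaxation of a polynomial program by adding valid inequalities, each certified with the help of the earlier ones. It was proposed as a way around the growth of Lasserre's hierarchy. We show that, when the generated inequalities are quadratic, it can be superpolynomially more expensive than the hierarchy. For every fixed bound on the degree of the certificates and every $\varepsilon>0$, we give random quadratic programs with $n$ continuous variables, polynomially many constraints and small integer data. With high probability, a constant level of the hierarchy proves the upper bound $\varepsilon n$, whereas $n^{\Omega(\log n/\log\log n)}$ quadratic inequalities are needed to prove any bound below $n$. The lower bound is unconditional. It allows every selection rule, arbitrary real coefficients, products of earlier inequalities and unlimited reuse. With products, polynomially many rounds of inequalities suffice on the same instances, so the result does not follow from a bound on rank.

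**Keywords** Polynomial programming · Inequality generation · Semidefinite programming · Lower bounds

## 1 Introduction

The sum-of-squares (SOS) hierarchies of Lasserre [13] and Parrilo [16] bound a polynomial program through certificates of increasing degree. Their cost has motivated methods that keep the degree fixed. Kojima and Tunçel [12] repeatedly add products of valid linear inequalities. The dynamic inequality generation scheme (DIGS) of Ghaddar, Vera, and Anjos [7] generates valid nonlinear inequalities and uses them as constraints in all later certificates. In the continuous examples of [7] these inequalities are quadratic, and a few dozen of them often replace a much larger relaxation. This raises the question of whether polynomially many such inequalities can always match a given level of the hierarchy.

Complexity assumptions do not settle this question, because the hierarchy already provides a certificate of polynomial size. Reuse is also known to be powerful. Grigoriev, Hirsch, and Pasechnik [9] found short derivations of bounded degree for binary problems that have no static certificate of bounded degree.

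Lower bounds on the number of reusable inequalities are known when the inequalities are linear. Dash [4] proved exponential bounds for lift-and-project cuts, and Sheshadri [18] recently did so for semidefinite Lovász–Schrijver cuts. In those systems a derived quadratic inequality is never multiplied again. For nonlinear inequalities, the bounds that we know of concern rank, forbid reuse, or restrict memory [2, 6, 8, 9].

In this paper we answer the question negatively for quadratic inequalities, with no restriction on reuse or memory. The rest of this section states the results. Section 2 develops two lemmas on Gaussian measures. Section 3 proves the lower bound, and Section 4 proves the upper bounds with which it is compared.

### 1.1 Dynamic Inequality Generation

Let $\mathbf R_d[x]$ denote the real polynomials of degree at most $d$ in $x=(x_1,\dots,x_n)$. A finite set $G\subset\mathbf R_2[x]$ describes the constraints $g(x)\ge0$, $g\in G$. The truncated quadratic module $\mathcal K_G^r$ consists of the sums $\sigma_0+\sum_g\sigma_g g$, where the $\sigma$'s are SOS and every term has degree at most $r$. Lasserre's bound of degree $r$ for maximizing $f$ is $\inf\{\lambda:\lambda-f\in\mathcal K_G^r\}$.

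**Definition 1** A *quadratic $D$-derivation* from $G$ is a sequence $p_1,p_2,\ldots\in\mathbf R_2[x]$ in which each $p_t$ is a finite sum of terms $\sigma q_1\cdots q_r$. Here $\sigma$ is SOS of degree at most $D$, $0\le r\le D$, and $q_1,\dots,q_r\in G\cup\{p_1,\dots,p_{t-1}\}$.

The length of a derivation counts only the polynomials $p_t$. Any run of DIGS-A [7, Algorithm 2] with $r_0=2$, followed by a certified bound $\lambda-f$, is a quadratic $4$-derivation.

### 1.2 Main Results

Let $V_1,\dots,V_m$ be symmetric matrices and put $Q_i(x)=x^TV_ix$. Consider

$$
\textbf{(QP)}\qquad
\begin{aligned}
\rho=\max_x\ \ &|x|^2\\
\text{s.t. }\ &\delta\pm Q_i(x)\ge0, && i=1,\dots,m,\\
&\lceil\sqrt n\,\rceil-x_j^2\ge0, && j=1,\dots,n,\\
&2n-|x|^2\ge0 .
\end{aligned}
$$

Let $G$ be its set of constraints. Related programs give the logarithmic gap of the basic semidefinite relaxation [15].

**Theorem 1** *There is an absolute constant $c>0$ with the following property. For every $D\ge2$ and $\varepsilon>0$ there are integers $\delta$ and $k$ as follows. Let $m=n^{9k}$, and let the $V_i$ have zero diagonal and independent uniform entries $\pm1/n$ above it. With probability tending to one as $n\to\infty$:*

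1. *Lasserre's bound of degree $4k+2$ for (QP) is at most $\varepsilon n$.*
2. *Every quadratic $D$-derivation from $G$ that contains $\lambda-|x|^2$ for some $\lambda<n$ has length greater than $n^{c\log n/\log\log n}$.*

The lower bound uses only the conditions

$$
\operatorname{tr}V_i=0,\qquad \|V_i\|_F\le1,\qquad \|V_i\|_{op}\le 10n^{-1/2},\qquad |\langle V_i,V_j\rangle|\le n^{-1/2}\quad(i\ne j). \tag{1}
$$

**Theorem 2** *There are absolute constants $c>0$ and $n_0$, and a constant $\delta(D)$ for each $D\ge2$, such that the following holds. Assume (1), $n\ge n_0$, $m\le e^{\log^2n}$ and $\delta\ge\delta(D)$. In any quadratic $D$-derivation from $G$ of length at most $n^{c\log n/\log\log n}$, every polynomial has non-negative mean under the standard Gaussian measure.*

The proof starts from a Gaussian measure that violates some inequality in the mean, and perturbs it to violate earlier ones. When no perturbation makes much progress, all sufficiently early inequalities hold with a margin. Preserving this margin confines the search to an interval of indices that is shorter by a factor $n^{\Omega(1)}$. To preserve it, we fix the means of a few quadratics and shrink the perturbations by only a polylogarithmic factor. The step can therefore be repeated $\Omega(\log n/\log\log n)$ times. Once a single index remains, we construct a measure on a sphere that contradicts the certificate of that inequality.

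Two ingredients are adapted from other work. Quadratic forms whose operator norm is small relative to their Frobenius norm are the eigenregular forms of De and Servedio [5]. Controlling an exponential potential by avoiding leading eigenvectors is a device from discrepancy theory [14].

## 2 Quadratic Polynomials under Gaussian Measures

Throughout Sections 2 and 3, $n$ is large, and $C$ and $O(\cdot)$ denote absolute constants. Set

$$
a=\lceil n^\gamma\rceil,\qquad \beta=\log^3n,\qquad L=\Big\lfloor\frac{\log a}{5\log\beta}\Big\rfloor,\qquad \eta=n^{-L-3}.
$$

The exponents in the finitely many expressions $a^{O(1)}$ below do not depend on $\gamma$. We fix $\gamma>0$ so small that all these expressions, and all displayed constant powers of $a$, are at most $n^{0.01}$.

A *quadratic* is a polynomial of degree at most two. We write a quadratic on $\mathbb R^N$ as

$$
q(\xi)=\mathbb Eq+b_q\cdot\xi+\xi^TB_q\xi-\operatorname{tr}B_q,\qquad \|q\|^2=|b_q|^2+\|B_q\|_F^2,
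$$

where $B_q$ is symmetric and $\mathbb E$ is the standard Gaussian mean. We call $q$ *centered* if $\mathbb Eq=0$. For centered $q$, a standard Gaussian vector $g$ and $\Lambda\ge1$,

$$
\Pr\{|q(g)|>C(\sqrt\Lambda\,\|q\|+\Lambda\|B_q\|_{op})\}\le e^{-\Lambda},\tag{2}
$$

$$
\Pr\{q(g)\le-c_0\|q\|\}\ge c_0,\tag{3}
$$

where $c_0>0$ is absolute. Inequality (2) is the Hanson–Wright inequality [17] combined with the Gaussian tail bound. Inequality (3) follows from $\mathbb Eq^4\le81(\mathbb Eq^2)^2$ [10] and the Paley–Zygmund inequality applied to the negative part of $q$. For an affine vector-valued map $v$, (2) also gives $|v(g)|^2\le C\Lambda\,\mathbb E|v|^2$ with probability at least $1-e^{-\Lambda}$.

### 2.1 Sampling with Exact Constraints

The first lemma fixes some coordinates of a Gaussian vector while preserving certain means exactly. We write $P_U$ for the orthogonal projection onto $U$.

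**Lemma 1** *Let $\mathcal V\subseteq\mathcal H$ be spaces of centered quadratics on $\mathbb R^N$, of dimension at most $a^{40}$. Let $p$ be a centered quadratic, $\Pi$ a subspace and $P=P_\Pi$. Assume*

$$
\begin{aligned}
|b_f|+\|B_f\|_{op}&\le n^{-0.29}\|f\| &&(f\in\mathcal V),\\
|Pb_f|^2+\|PB_fP\|_F^2&\ge n^{-0.22}\|f\|^2 &&(f\in\mathcal V+\mathbb Rp).
\end{aligned}\tag{4}
$$

*Let $\mathcal T$ be a family of centered quadratics, called tests, with numbers $1\le\Lambda_q\le a^3$ such that $\sum_{q\in\mathcal T} e^{-\Lambda_q}\le1/n$.*

*Then there are a subspace $U\perp\Pi$ of dimension $a^{O(1)}$ and a point $w\in\Pi+U$ as follows. Let $y(q)$ be the mean of $q(w+\xi)$, where $\xi$ is standard Gaussian on $(\Pi+U)^\perp$.*

1. *We have $y(f)=0$ for $f\in\mathcal V$, and $y(p)\le0$.*
2. *For $q\in\mathcal T$,*
$$|y(q)|\le C\Lambda_q\big(|b_q|+\|B_qP\|_F+\|B_qP_U\|_F\big)+n^{-0.05}\|q\|.$$
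*If $\Pi=\mathbb R^N$, then also $|y(q)|\le C(\sqrt{\Lambda_q}\|q\|+\Lambda_q\|B_q\|_{op})$.*
3. *We have $|Pw|\le a^{O(1)}(1+\sqrt{\dim\Pi})$, $|P_Uw|\le a^{O(1)}$, and $\nabla h(Pw)\in\Pi+U$ for $h\in\mathcal H$.*

*Proof* Let $g$ be standard Gaussian on $\Pi$. Define

$$(q,q')=\mathbb E\,\nabla q(g)\cdot\nabla q'(g),\qquad [q]^2=(q,q)=|b_q|^2+4\|B_qP\|_F^2 .$$

By (4), $\mathcal V$ has an orthonormal basis $f_1,\dots,f_K$ for this form, and

$$\|f_l\|\le n^{0.11},\qquad |b_{f_l}|+\|B_{f_l}\|_{op}\le n^{-0.18}.$$

Put $\bar q=q-\sum_l(q,f_l)f_l$. Then

$$
[\bar q]\le[q],\qquad \|B_{\bar q}-B_q\|_{op}\le a^{O(1)}n^{-0.18}[q].\tag{5}
$$

Let $d_l=\nabla f_l(g)$. Let $U$ be the projection onto $\Pi^\perp$ of the span of the vectors $\nabla h(g)$ and $B_hPd_l$, for $h\in\mathcal H$ and $l\le K$. In particular $d_l\in\Pi+U$. Given $g$, let $g'$ be standard Gaussian on $U$.

If we took $w=g+g'$, then $y(q)$ would equal $X(q)=X_1(q)+X_2(q)$, where

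$$
\begin{aligned}
X_1(q)&=b_q\cdot g+g^TB_qg-\operatorname{tr}(B_qP),\\
X_2(q)&=\nabla q(g)\cdot g'+g'^TB_qg'-\operatorname{tr}(B_qP_U).
\end{aligned}
$$

Apply (2) to $X_1(q)$, to $|\nabla q(g)|^2$, and conditionally to $X_2(q)$. For each fixed $q$, with probability at least $1-3e^{-\Lambda}$,

$$
|X(q)|\le C\Lambda\big([q]+\|B_qP_U\|_F\big).\tag{6}
$$

We have $\mathbb E|B_qd_l|^2\le Cn^{-0.36}\|q\|^2$. Moreover,

$$\nabla q(g)\cdot d_l=b_q\cdot b_{f_l}+2(B_{f_l}b_q+B_qb_{f_l})\cdot g+4g^TB_qB_{f_l}g$$

has mean $(q,f_l)$ and standard deviation at most $Cn^{-0.18}\|q\|$. Use (2) and (6) with $\Lambda=a^4$, and note that $|\mathcal T|\le e^{a^3}$. With probability $1-o(1)$,

$$|g|\le a^{O(1)}\sqrt{\dim\Pi},\qquad |g'|,\,|d_l|\le a^{O(1)},\qquad |X(f_l)|\le a^5,$$

$$
|B_qd_l|+|\nabla q(g)\cdot d_l-(q,f_l)|\le a^{O(1)}n^{-0.18}\|q\|
$$

for all $l$ and all $q\in\mathcal T\cup\{\bar p,f_1,\dots,f_K\}$.

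With probability $1-o(1)$, (6) also holds for each $\bar q$, $q\in\mathcal T$, with $\Lambda=\Lambda_q$. When $\Pi=\mathbb R^N$, so does the bound on $X(\bar q)=\bar q(g)$ given by (2). By (3) and (4), with probability at least $c_0^2$,

$$X_1(\bar p)\le-c_0n^{-0.11}\|\bar p\|,\qquad X_2(\bar p)\le0.$$

Fix $g$ and $g'$ with all these properties.

For $u\in[-a^6,a^6]^K$, put $d=\sum_lu_ld_l$, and let $y_u$ correspond to $w=g+g'+d$. Then $y_u(q)=X(q)+\nabla q(g)\cdot d+(2g'+d)^TB_qd$. For the polynomials listed above, this gives

$$
\Big|y_u(q)-X(q)-\sum_lu_l\,(q,f_l)\Big|\le n^{-0.17}\|q\|.\tag{7}
$$

Hence $u\mapsto u-(y_u(f_l))_l$ maps the cube into itself. By Brouwer's theorem there is $u$ with $y_u(f_l)=0$ for all $l$, and then $|u_l+X(f_l)|\le n^{-0.06}$. Take $y=y_u$.

By (7), $y(p)=y(\bar p)\le X(\bar p)+n^{-0.17}\|\bar p\|\le0$. This proves part 1. For $q\in\mathcal T$, (7) gives $|y(q)-X(\bar q)|\le n^{-0.05}\|q\|$, so part 2 follows from (5) and the bounds on $X(\bar q)$. Finally,

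$$\nabla h(Pw)=\nabla h(g)+2\sum_lu_lB_hPd_l\in\Pi+U,$$

and the norm bounds in part 3 follow from those on $g$, $g'$ and $d_l$. □

### 2.2 Regular Lists

A list $F=(f_1,\dots,f_K)$ of quadratics is *$\epsilon$-regular* if

$$
|b_{v\cdot F}|+\|B_{v\cdot F}\|_{op}\le\epsilon\big(\|B_{v\cdot F}\|_F+\eta|v|\big)\qquad\text{for all }v\in\mathbb R^K.
$$

Let $\mathcal G\subseteq\mathbb R^K$ be spanned by the eigenvectors of the form $v\mapsto\|B_{v\cdot F}\|_F^2$ with eigenvalue at least $\eta^2$. If $F$ is $\epsilon$-regular and $\epsilon\le1/2$, then

$$
\begin{aligned}
|b_{v\cdot F}|+\|B_{v\cdot F}\|_{op}&\le2\epsilon\|B_{v\cdot F}\|_F &&(v\in\mathcal G),\\
\|v\cdot F\|&\le2\eta|v| &&(v\perp\mathcal G).
\end{aligned}\tag{8}
$$

The next lemma adds arbitrary quadratics to a regular list and restores regularity on an affine subspace.

**Lemma 2** *Let $F$ be an $n^{-0.3}$-regular list on $\mathbb R^N$, $N\le n$. Let $F^+$ be a list containing $F$, of at most $a^{40}$ quadratics, each with $\|B_f\|_F\le n$. Let $\Pi_0$ be a subspace of dimension at most $n^{0.9}$, $p$ a quadratic, and $\mathcal T$ a family of at most $e^{\beta/2}$ quadratics.*

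*Then there is a map $\psi(\xi)=w+\iota\xi$, where $|w|\le n^{0.46}$ and $\iota$ is a linear isometry into $\Pi_0^\perp$, such that:*

1. *$F^+\circ\psi$ is $n^{-0.35}$-regular.*
2. *$\mathbb E(p\circ\psi)\le\mathbb Ep$ and $|\mathbb E(F\circ\psi)-\mathbb EF|\le n\eta$.*
3. *For $q\in\mathcal T$, $\ |\mathbb E(q\circ\psi)-\mathbb Eq|\le C\beta\min\{\|q\|,\ |b_q|+n^{0.45}\|B_q\|_{op}\}$.*

*Proof* We may assume that all polynomials are centered. Let $\mathcal V=\{v\cdot F:v\in\mathcal G\}$ and let $\mathcal H$ be the span of $F^+$. The first condition in (4) follows from (8).

To obtain the second, let $B_1,B_2,\ldots$ be a Frobenius-orthonormal basis of $\{B_f:f\in\mathcal V+\mathbb Rp\}$. Let $Y,Y'$ be independent $N\times r$ standard Gaussian matrices, with $r=\lceil n^{0.9}\rceil$. The quantity $r^{-2}\langle Y^TB_lY',Y^TB_{l'}Y'\rangle$ has mean $\langle B_l,B_{l'}\rangle$. Its variance is $O(1/r)$, since its $r^2$ summands have bounded variance and are independent unless they share a column.

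Some choice therefore has $\|Y\|_{op},\|Y'\|_{op}\le3\sqrt n$ and $\|Y^TBY'\|_F\ge r\|B\|_F/2$ for all $B$ in the span. Let $\Pi$ be spanned by $\Pi_0$, the columns of $Y$ and $Y'$, and the vectors $b_f$, $f\in\mathcal V+\mathbb Rp$. Then $\|PBP\|_F\ge r\|B\|_F/(18n)$. So (4) holds, and it persists when $\Pi$ is enlarged.

Let $\tilde B_v$ be the compression of $B_{v\cdot F^+}$ to $\Pi^\perp$, and put $H(v)=\|\tilde B_v\|_F^2+\eta^2|v|^2$. Whenever $|\tilde B_ve|^2>n^{-0.8}H(v)$ for some $v$ and some unit vector $e\perp\Pi$, add $e$ to $\Pi$. The form $H$ increases nowhere, and at $v$ it is multiplied by at most $1-n^{-0.8}$. Its determinant is therefore multiplied by at most this factor.

If $F^+$ has length $K$, the determinant stays between $\eta^{2K}$ and $(Kn^2+1)^K$. The process thus stops within $n^{0.9}$ steps. At that point $\dim\Pi\le5n^{0.9}$ and

$$
\|\tilde B_v\|_{op}\le n^{-0.4}(\|\tilde B_v\|_F+\eta|v|)\quad\text{for all }v.\tag{9}
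$$

Apply Lemma 1 with $\Lambda_q=\beta$, after adding to $\mathcal T$ the polynomials $v\cdot F$ for an orthonormal basis of $\mathcal G^\perp$. Let $\iota$ parametrize $(\Pi+U)^\perp$. The bound on $|w|$ follows, and so does part 2, by (8). Part 3 follows from $\dim(\Pi+U)\le6n^{0.9}$ and $\|B_q\|_F\le\sqrt n\|B_q\|_{op}$.

For part 1, the quadratic part of $(v\cdot F^+)\circ\psi$ is $\iota^T\tilde B_v\iota$. Its Frobenius norm is at least $\|\tilde B_v\|_F-2\sqrt{\dim U}\|\tilde B_v\|_{op}$. By part 3 of Lemma 1, the linear part is $2\iota^T\tilde B_vP_Uw$, of norm at most $a^{O(1)}\|\tilde B_v\|_{op}$. Now apply (9). □

## 3 The Lower Bound for Quadratic Derivations

We prove Theorem 2 with $c=\gamma^2/20$. List the $n+1$ box and ball constraints of (QP) as $p_1,\dots,p_{n+1}$, and let the derivation follow them. For contradiction, suppose that some $p_M$ has negative Gaussian mean. By the choice of $c$,

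$$M<a^L\le e^{\log^2n}.$$

Assume $\delta\ge4$. For $0\le\ell\le L$ put

$$
R_\ell=a^{11}\beta^{-5\ell}\in[a^{10},a^{11}],\qquad \delta_\ell=\delta-2-\ell/L .
$$

### 3.1 Configurations and Moves

Consider an affine map $\phi(\xi)=\phi(0)+W\xi$ from $\mathbb R^N$ to $\mathbb R^n$, with $N\le n$. Polynomials in $x$ are regarded as polynomials in $\xi$ through $\phi$. When $\phi$ is composed with a further map, all polynomials already introduced are pulled back. Thus $\mathbb E$, $b_q$ and $B_q$ always refer to the current variables.

A *configuration of age $h\le a^2$* consists of such a map $\phi$, a set $\mathcal I\subseteq\{1,\dots,m\}$, and an $n^{-0.35}$-regular list $F$. The list contains $Q_i$ for $i\in\mathcal I$ and has length at most $ha^{30}$. We require

$$
\begin{gathered}
\|W\|_{op}\le(1+a^{-2})^h,\qquad |\phi(0)|\le hn^{0.47},\qquad \|B_f\|_F\le(1+a^{-2})^{2h}\ \ (f\text{ in }F),\\
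|\mathbb EQ_i|\le ha^{-2}\ \ (i\notin\mathcal I),\qquad |\mathbb EQ_i|\le\delta-2+ha^{-2}\ \ (i\in\mathcal I).
\end{gathered}\tag{10}
$$

In particular $\|W\|_{op}\le3$, and (1) gives

$$
\|B_{Q_i}\|_F\le9,\qquad \|B_{Q_i}\|_{op}=O(n^{-1/2}),\qquad |b_{Q_i}|=O(a^2n^{-0.03}).\tag{11}
$$

A *move* is a pair $y=(\mu,\Delta)$ with $\Delta$ symmetric and $\Gamma=I+\Delta-\mu\mu^T\succeq0$. It acts on quadratics by

$$y(q)=\mathbb Eq+b_q\cdot\mu+\langle B_q,\Delta\rangle .$$

Moves are exactly the expectations under probability measures on $\mathbb R^N$ with finite second moments. We call a move

- *$\ell$-short* if $|\mu|^2\le R_\ell$ and $\|\Delta\|_F\le R_\ell$;
- *$\ell$-admissible* if $|y(F)-\mathbb EF|\le n^{-\ell}$ and $|y(Q_i)|\le\delta_\ell$ for all $i\notin\mathcal I$.

The zero move has both properties.

**Proposition 1** *For each $0\le\ell\le L$ there are a configuration of age at most $2a\ell$ and indices $n+1<s\le t\le M$ such that:*

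1. *$t-s\le M/a^\ell$ and $\mathbb Ep_t<0$.*
2. *$y(p_j)\ge0$ for all $j<s$ and all $\ell$-short, $\ell$-admissible moves $y$.*

Before proving it, we show that shortness in part 2 can be replaced by one linear condition for each inequality.

**Lemma 3** *Suppose that part 2 holds for a configuration. For each $j<s$ there is a centered quadratic $\tau_j$ with*

$$\sqrt{R_\ell}\,|b_{\tau_j}|+R_\ell\|B_{\tau_j}\|_F\le1,$$

*such that every $\ell$-admissible move with $y(\tau_j)<1$ satisfies $y(p_j)\ge0$.*

*Proof* The admissible moves with $y(p_j)<0$ form a convex set disjoint from the convex body $\{|\mu|^2\le R_\ell,\ \|\Delta\|_F\le R_\ell\}$. If this set is empty, take $\tau_j=0$. Otherwise separate the two by a nonzero linear function of $(\mu,\Delta)$, scaled to have maximum one on the body. □

### 3.2 Proof of Proposition 1

For $\ell=0$, take the identity map, empty $F$ and $\mathcal I$, $s=n+2$ and $t=M$. A short move has $y(x_j^2)\le1+R_0\le\sqrt n$ and $y(|x|^2)\le n+\sqrt nR_0\le2n$, as required.

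Suppose that the statement holds for some $\ell<L$, and call its configuration the *base*. Write $R=R_\ell$ and $R'=R_{\ell+1}$. We call the quadratics $\tau_j$ and $R|B_{\tau_j}\xi|^2$, $j<s$, the *guards*. They are defined at the base and pulled back thereafter. Put

$$
Z=\sum_{\text{guards }\tau}e^{\beta\,\mathbb E\tau},\qquad \pi_\tau=e^{\beta\,\mathbb E\tau}/Z .
$$

At the base, $Z\le6M$. Run Algorithm 1. In each use of Lemma 2, the tests are the guards $\tau$, the quadratics $|B_\tau\xi|^2$ and the $Q_i$. After each use, $(\phi,F)$ becomes $(\phi\circ\psi,F^+\circ\psi)$.

---

**Algorithm 1** Shortening the interval of indices

**Require:** the base configuration and its indices $s\le t$. Fix $\theta=(t-s)/a$.

**loop**

1. *Prepare.* Compute the weights $\pi_\tau$. Let $\Pi_0$ be spanned by the $a^8$ leading eigenvectors of each of $\sum\pi_\tau b_\tau b_\tau^T$ and $\sum\pi_\tau B_\tau^2$. Form $F^+$ by adding the quadratics $\xi^TA\xi$, where $A$ runs over the $a^8$ leading orthonormal eigenvectors of $\Delta\mapsto\sum\pi_\tau\langle B_\tau,\Delta\rangle B_\tau$. (If there are fewer, take all.) Apply Lemma 2 with $p=p_t$.
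2. *Search.* Let $t'\le t$ be the least index with $y(p_{t'})<0$ for some $(\ell+1)$-short, $(\ell+1)$-admissible move $y=(\mu,\Delta)$.
3. **if** $t-t'\le\theta$ **then** STOP.
4. *Move.* Add to $\mathcal I$ every $i\notin\mathcal I$ with $|\langle B_{Q_i},\Delta\rangle|>a^{-3}$, and add these $Q_i$ to $F$ to form $F^+$. Pull back by $\chi(\xi)=\mu+\Gamma^{1/2}\xi$. Let $\Pi_0$ be spanned by the eigenvectors of $\Gamma$ with eigenvalue above $1+a^{-2}$. Apply Lemma 2 with $p=p_{t'}$, and set $t\leftarrow t'$.

**end loop**

---

We analyze the first $a$ iterations. In each of them we examine the result of Step 4, even if the algorithm stops before it. Since $\mathbb E(q\circ\chi)=y(q)$, Step 1 preserves $\mathbb Ep_t<0$ and Step 4 gives $\mathbb Ep_{t'}<0$.

**Lemma 4** *Steps 1 and 4 each produce a configuration whose age is greater by one. Each changes every $\mathbb EQ_i$ by at most $a^{-2}$, except that an index entering $\mathcal I$ ends with $|\mathbb EQ_i|\le\delta_{\ell+1}+a^{-2}$.*

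*Proof* For Step 1 this follows from Lemma 2 and (11).

In Step 4 we have $\|\Gamma\|_{op}\le2R'$ and $\|\Gamma^{1/2}-I\|_F\le\|\Gamma-I\|_F\le2R'$. Hence $\dim\Pi_0\le a^{O(1)}$. Pulling back by $\chi$ replaces $(b,B)$ by

$$\big(\Gamma^{1/2}(b+2B\mu),\ \Gamma^{1/2}B\Gamma^{1/2}\big).$$

This multiplies $|b|+\|B\|_{op}$ by at most $a^{O(1)}$. It changes $B$ by at most $a^{O(1)}\|B\|_{op}$ in Frobenius norm. Thus $F\circ\chi$ is $n^{-0.3}$-regular.

Next, $\langle B_{Q_i},\Delta\rangle=\langle V_i,W\Delta W^T\rangle$ and $\|W\Delta W^T\|_F\le9R$. Take any $r\le\sqrt n$ entering indices. With suitable signs, (1) gives

$$ra^{-3}\le9R\,\Big\|\sum\pm V_i\Big\|_F\le9R\sqrt{2r}.$$

So $r\le162a^{28}$, and fewer than $a^{30}$ indices enter. Lemma 2 therefore applies.

The map $\chi\circ\psi$ has linear part of norm at most $1+a^{-2}$, and it moves $\phi(0)$ by at most $a^{O(1)}n^{0.46}\le n^{0.47}$. By (11), both $|b_{Q_i}\cdot\mu|$ and the change of $\mathbb EQ_i$ due to Lemma 2 are at most $a^{-3}$. For indices already in $\mathcal I$, admissibility bounds the effect of $y$ by $1/n$. For entering indices it gives $|y(Q_i)|\le\delta_{\ell+1}$. The remaining assertions and (10) follow. □

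**Lemma 5** *If $Z<e^\beta$ at the start of an iteration, then Steps 1 and 4 together multiply $Z$ by at most $1+1/a$.*

*Proof* All guards have mean below one. Let $w_0$ be the center of the current Gaussian measure in the base variables. In those variables, the second kind of guard gives $R|B_{\tau_j}w_0|^2<1$. Both kinds of guard therefore have gradient of norm at most $3R^{-1/2}$ at $w_0$. The map to the base variables has linear part of norm at most three. Hence, in the current variables,

$$
|b_\tau|=O(R^{-1/2}),\qquad \|B_\tau\|_F=O(R^{-1}).\tag{12}
$$

Step 1 changes each $\mathbb E\tau$ by $O(\beta R^{-1/2})$. It replaces $(b_\tau,B_\tau)$ by $(\iota^T(b_\tau+2B_\tau w),\iota^TB_\tau\iota)$. The test $|B_\tau\xi|^2$ shows that $|B_\tau w|^2=O(\beta R^{-2})$, so (12) persists.

Keep the weights from the start of the iteration. Beyond the first $a^8$, the eigenvalues of a positive semidefinite operator are at most $a^{-8}$ times its trace. After Step 1 we thus have

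$$
\Big\|\sum\pi_\tau b_\tau b_\tau^T\Big\|_{op}+R\,\Big\|\sum\pi_\tau B_\tau^2\Big\|_{op}=O(a^{-8}R^{-1}).\tag{13}
$$

For each added form $f=\xi^TA\xi$, admissibility and regularity give

$$|\langle A,\iota\Delta\iota^T\rangle|=|y(f)-\mathbb Ef-b_f\cdot\mu|\le1.$$

Expanding $\iota\Delta\iota^T$ in the eigenvectors of the third operator of Step 1 now gives

$$
\sum\pi_\tau\langle B_\tau,\Delta\rangle^2=O(R^{-2})+O(a^{-8}R^{-2})\|\Delta\|_F^2=O(a^{-8}).\tag{14}
$$

By Lemma 2, Step 4 changes $\mathbb E\tau$ by at most $|y(\tau)-\mathbb E\tau|+C\beta\|\tau\circ\chi\|$. This is $O(\beta e_\tau)$, where

$$
e_\tau^2=(b_\tau\cdot\mu)^2+\langle B_\tau,\Delta\rangle^2+R'|B_\tau\mu|^2+b_\tau^T\Gamma b_\tau+R'\operatorname{tr}(B_\tau^2\Gamma).
$$

By (12), $e_\tau^2=O(R'/R)=O(\beta^{-5})$. By (13) and (14), the first three terms have weighted average $O(a^{-8})$. For the last two, use

$$\operatorname{tr}(H\Gamma)\le\operatorname{tr}H+2R\sqrt{\|H\|_{op}\operatorname{tr}H}\qquad(H\succeq0)$$

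with $H=\sum\pi_\tau b_\tau b_\tau^T$ and with $H=R\sum\pi_\tau B_\tau^2$. Altogether, $\sum\pi_\tau e_\tau^2=O(a^{-4})$.

The total change $u_\tau$ of $\mathbb E\tau$ in the two steps therefore satisfies $\beta|u_\tau|\le1$ and $\sum\pi_\tau|u_\tau|=O(\beta a^{-2})$. So $Z$ is multiplied by

$$\sum\pi_\tau e^{\beta u_\tau}\le1+O(\beta^2a^{-2})\le1+1/a.\qquad\square$$

By induction, $Z\le6eM<e^\beta$ after each of the first $a$ iterations. View the Gaussian measure produced by Step 4 as a move at the base. It gives each $\tau_j$ mean below one, and we check that it is $\ell$-admissible.

The means of the base list have changed by at most $an^{-\ell-1}+2an\eta\le n^{-\ell}$. By Lemma 4, an index that has entered $\mathcal I$ since the base has $|\mathbb EQ_i|\le\delta_{\ell+1}+2/a\le\delta_\ell$. An index still outside $\mathcal I$ has $|\mathbb EQ_i|\le1\le\delta_\ell$.

By Lemma 3, this measure gives every $p_j$, $j<s$, a non-negative mean. Hence $t'\ge s$ in each of the first $a$ iterations. Every iteration that does not stop lowers $t$ by more than $\theta$, so the algorithm stops within $a$ iterations. The configuration at that point, with the indices $t'\le t$, satisfies Proposition 1 for $\ell+1$. □

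### 3.3 Contradicting One Certificate

Apply Proposition 1 with $\ell=L$. Since $M<a^L$, we have $s=t$. Let $\tau_j$, $j<t$, be given by Lemma 3, so that $\|\tau_j\|\le a^{-5}$.

**Lemma 6** *There are a Euclidean sphere $\Omega$, with uniform probability measure, and an affine map from $\Omega$ to $\mathbb R^N$ under which:*

1. *$\int p_t<0$.*
2. *At every point of $\Omega$, $|F-\mathbb EF|\le n^{-L}$ and $\tau_j<1$ for all $j<t$.*
3. *$\|Q_i\|_{L^2(\Omega)}\le C_1$ for all $i\notin\mathcal I$, where $C_1$ is absolute.*

*Proof* Let $\omega_0=a^{-1/2}$ and $\Omega=\{\omega\in\mathbb R^a:|\omega|^2=1-1/a\}$. We choose $\xi^0,\dots,\xi^a\in\mathbb R^N$ and use the map $\xi(\omega)=\sum_{l=0}^a\omega_l\xi^l$. For a quadratic $q$ with parts $b$ and $B$,

$$
q(\xi(\omega))=\mathbb Eq+q^0+\sum_{l=1}^a\omega_lq^l+\sum_{l,l'=1}^a\omega_l\omega_{l'}q^{ll'},
$$

where superscripts are indices and

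$$
\begin{aligned}
q^0&=\omega_0\,b\cdot\xi^0+\omega_0^2\big((\xi^0)^TB\xi^0-\operatorname{tr}B\big),\\
q^l&=b\cdot\xi^l+2\omega_0(\xi^0)^TB\xi^l,\\
q^{ll'}&=(\xi^l)^TB\xi^{l'}-1_{l=l'}\operatorname{tr}B.
\end{aligned}
$$

These *coefficients* are centered quadratics in $(\xi^0,\dots,\xi^a)$, each of norm at most $2\|q\|$.

Let $\mathcal V$ be spanned by the coefficients of $v\cdot F$, $v\in\mathcal G$. An element $f\in\mathcal V$ is a sum of one coefficient for each index $0$, $l$, or $ll'$ with $l\le l'$, each with its own $v$. The summands occupy distinct blocks of $B_f$, so $\|f\|\ge a^{-1}\max_v\|B_{v\cdot F}\|_F$. By (8), $|b_f|+\|B_f\|_{op}\le a^{O(1)}n^{-0.35}\|f\|$.

Apply Lemma 1 with $\mathcal H=\mathcal V$, with $\Pi$ the whole space, and with $p=\int p_t-\mathbb Ep_t$. Use the following tests.

- With $\Lambda=\beta$: the coefficients of the $\tau_j$, of the $Q_i$, and of $v\cdot F$ for an orthonormal basis of $\mathcal G^\perp$; also the averages $a^{-1}\sum_lQ_i^{ll}$.
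- With $\Lambda=2a^2$: the sums $\sum A_{ll'}Q_i^{ll'}$, where $A$ runs over a $1/2$-net of the Frobenius unit sphere of size at most $5^{a^2}$.

The resulting point defines our map, and part 1 holds. The coefficients of $\tau_j$ take values $O(\beta a^{-5})$. Those of $v\cdot F$ vanish for $v\in\mathcal G$, and by (8) they are $O(\beta\eta)$ for the basis of $\mathcal G^\perp$. Summing proves part 2.

By (11), the values $Q_i^0$, $Q_i^l$ and $a^{-1}\sum_lQ_i^{ll}$ are $O(\beta a^{-1/2})$. Each test of the second kind has norm at most nine, and its quadratic part has operator norm $O(n^{-1/2})$. Its value is thus $O(a)$, so the matrix $(Q_i^{ll'})$ has Frobenius norm $O(a)$. For symmetric $A$, the variance of $\omega^TA\omega$ on $\Omega$ is at most $2\|A\|_F^2/a^2$. Together with $|\mathbb EQ_i|\le1$, this proves part 3. □

We need one more standard fact. A spherical harmonic $Y$ of degree $j$ satisfies $\|Y\|_r\le(r-1)^{j/2}\|Y\|_2$ for $r\ge2$, in every dimension [3]. Consequently the $L^r$ norms, $1\le r<\infty$, are equivalent on polynomials of bounded degree, with constants independent of the dimension.

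*Proof of Theorem 2* By this fact, Hölder's inequality and Lemma 6, there is $\kappa=\kappa(D)\ge\max\{1,C_1\}$ such that

$$\Big|\int h\,Q_{i_1}\cdots Q_{i_r}\Big|\le\kappa^r\int h$$

whenever $h\ge0$ on $\Omega$, $\deg h\le3D$, $r\le D$ and $i_1,\dots,i_r\notin\mathcal I$. Set $\delta(D)=3+\lceil2D\kappa\rceil$, so that $\delta_L\ge2D\kappa$. For any choice of signs, expanding the product gives

$$
\int h\prod_{j=1}^r(\delta_L\pm Q_{i_j})\ \ge\ \big(2\delta_L^r-(\delta_L+\kappa)^r\big)\int h\ \ge\ 0 .\tag{15}
$$

We claim that on $\Omega$ every $q\in G\cup\{p_1,\dots,p_{t-1}\}$ has the form

$$
q=h_q+\sum_{i\notin\mathcal I}\sum_\pm c_i^\pm(\delta_L\pm Q_i),\qquad c_i^\pm\ge0,\tag{16}
$$

where $h_q$ is a quadratic that is non-negative on $\Omega$.

This is immediate for $\delta\pm Q_i$ with $i\notin\mathcal I$. For $i\in\mathcal I$, (10) and Lemma 6 give $|Q_i|\le\delta$ on $\Omega$.

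Now take $q=p_j$, $j<t$. Consider any probability measure on $\Omega$ under which the $Q_i$, $i\notin\mathcal I$, have means in $[-\delta_L,\delta_L]$. By Lemma 6 it defines an $L$-admissible move with $y(\tau_j)<1$. By Lemma 3 it gives $p_j$ a non-negative mean. The uniform measure satisfies these finitely many constraints strictly. Lagrangian duality therefore gives multipliers $c_i^\pm\ge0$ for which the difference $h_q$ in (16) has non-negative mean under every probability measure on $\Omega$. This proves the claim.

Since $t>n+1$, the polynomial $p_t$ is a sum of terms $\sigma q_1\cdots q_r$ as in Definition 1. Substitute (16) and expand. Every resulting term has non-negative integral by (15). Thus $\int p_t\ge0$, contradicting Lemma 6. □

## 4 Comparison with Lasserre's Hierarchy

### 4.1 A Constant Level Suffices

*Proof of Theorem 1* Take $\delta=\delta(D)$ and $k=\lceil4\delta^2/\varepsilon^2\rceil$. The first two conditions in (1) always hold. Hoeffding's inequality gives

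$$\Pr\{|e^TV_ie|>5n^{-1/2}\}\le2\exp(-25n/4)$$

for each unit vector $e$, and $\Pr\{|\langle V_i,V_j\rangle|>n^{-1/2}\}\le2\exp(-n/4)$ for $i\ne j$. A union bound, using a $1/4$-net of size $9^n$, gives (1) with probability $1-o(1)$. Part 2 follows from Theorem 2, because $\lambda-|x|^2$ has Gaussian mean $\lambda-n$.

For part 1, write $f\preceq g$ if $g-f\in\mathcal K_G^{4k+2}$, and put $\nu=\lceil\sqrt n\,\rceil$. The identity

$$2\delta(\delta^2-Q_i^2)=(\delta-Q_i)^2(\delta+Q_i)+(\delta+Q_i)^2(\delta-Q_i)$$

shows that $Q_i^{2k}\preceq\delta^{2k}$.

Expand $Q_i^{2k}$ over the $n^{4k}$ ordered tuples of indices. Each coefficient has absolute value at most $n^{-2k}$. By Hoeffding's inequality, with probability $1-o(1)$ every coefficient has its average over $i$ within $n^{-6k}$ of its expectation.

Each monomial of degree $4k$ is a product $uv$ of two monomials of degree $2k$. The box constraints give $\pm uv\preceq(u^2+v^2)/2\preceq\nu^{2k}$. Writing $\mathbb E_V$ for the expectation over one random matrix, we obtain

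$$
\mathbb E_V(x^TVx)^{2k}\preceq\delta^{2k}+o(1).\tag{17}
$$

The left side is a polynomial in $x_1^2,\dots,x_n^2$ with non-negative coefficients. Keep only its monomials in $2k$ distinct variables. This gives

$$
\mathbb E_V(x^TVx)^{2k}\succeq\frac{(2k)!}{k!\,n^{2k}}\,T,\qquad T=\sum_{j_1,\dots,j_{2k}\text{ distinct}}x_{j_1}^2\cdots x_{j_{2k}}^2 .
$$

Counting tuples with a repeated index, and then using the box and ball constraints, gives

$$
|x|^{4k}-T\preceq\binom{2k}2|x|^{4k-4}\sum_jx_j^4\preceq\binom{2k}2\nu(2n)^{2k-1}=o(n^{2k}).
$$

Let $z=|x|^2/n$ and $z_0=2\delta/\sqrt k\le\varepsilon$. Since $(2k)!/k!\ge k^k$, (17) yields $z^{2k}\preceq z_0^{2k}$ for large $n$. The univariate polynomial $z^{2k}-z_0^{2k}-2kz_0^{2k-1}(z-z_0)$ is non-negative, and hence SOS. Therefore $z\preceq z_0$, and so $|x|^2\preceq\varepsilon n$. □

### 4.2 Polynomially Many Rounds Suffice

A *round* adds any number of inequalities certified from those of earlier rounds. The following proposition shows that quadratic derivations do converge on (QP). It is a variant of the convergence results for successive convex relaxation [11, 12], proved by the usual conditioning argument [1].

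**Proposition 2** *Assume (1), $\delta\ge1$ and $n\ge100$. For every $r\ge1$, the polynomial $\rho+4n^4/r-|x|^2$ has a quadratic $2$-derivation with $r+1$ rounds.*

*Proof* Let $\mathcal C_0=\mathcal K_G^2$. It contains $\sqrt n\pm x_j$, and it has $1$ in its interior. Let $\mathcal C_{i+1}\supseteq\mathcal C_i$ be the cone generated by the quadratics in the cones

$$(\sqrt n+x_j)\mathcal C_i+(\sqrt n-x_j)\mathcal C_i,\qquad j=1,\dots,n.$$

Take $y\in\mathcal C_{i+1}^*$ with $y(1)=1$, mean $\mu$ and covariance $\Gamma\succeq0$. Choose $j$ with $\Gamma_{jj}\ge\operatorname{tr}\Gamma/n$. The $j$-th cone above has $1$ in its interior within $\mathbf R_2[x]+x_j\mathbf R_2[x]$. So $y$ extends to a functional that is non-negative on this cone.

Then $y$ is the convex combination, with weights $(\sqrt n\pm\mu_j)/(2\sqrt n)$, of the functionals

$$y^\pm(q)=y\big((\sqrt n\pm x_j)q\big)/(\sqrt n\pm\mu_j),$$

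which lie in $\mathcal C_i^*$. The mean of $x_j$ changes by $\pm\Gamma_{jj}/(\sqrt n\pm\mu_j)$. Hence the average of $\operatorname{tr}\Gamma$ drops by at least $\Gamma_{jj}^2/n\ge(\operatorname{tr}\Gamma)^2/n^3$.

By Jensen's inequality and iteration, each normalized $y\in\mathcal C_r^*$ is an average of elements of $\mathcal C_0^*$ whose average $\operatorname{tr}\Gamma$ is at most $n^3/r$. For each such element, $\mu/\sqrt{1+\operatorname{tr}\Gamma}$ is feasible for (QP). Thus $|\mu|^2+\operatorname{tr}\Gamma\le\rho+(2n+1)\operatorname{tr}\Gamma$. Averaging gives $y(|x|^2)<\rho+4n^4/r$, and duality places the stated polynomial in $\mathcal C_r$. □

## 5 Conclusion

We proved that dynamic generation of quadratic inequalities, with certificates of any fixed degree, does not polynomially simulate the constant levels of Lasserre's hierarchy. No improvement of the generating subproblem or of the selection rule can change this. On our instances, the number of inequalities in the relaxation must become superpolynomial, unless inequalities are discarded, and even then superpolynomially many must be generated.

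The result has limits. It concerns quadratic inequalities in the original continuous variables, and it does not cover branching, additional variables, or the binary scheme DIGS-B. The constants are poor, so it does not conflict with the computational experience in [7]. It remains open whether the bound can be made exponential, and whether it extends to generated inequalities of every fixed degree.
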